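# ON THE NUMBER OF TOURS NEEDED TO SHOW THAT TWO DIRECTED TOURS ARE NOT ADJACENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjacency on the convex hull of the directed tours of $n$ cities is studied. Two tours are shown to be nonadjacent if and only if the segment joining them meets the convex hull of at most $(n+2)/3$ other tours. For some pairs, $n/3-O(\sqrt n)$ other tours are needed. The integers required to certify nonadjacency by a relation among tours, or adjacency by a cost matrix, are $n^{\Theta(n)}$ in the worst case. The cycle types for which Murty's adjacency test is always correct are determined.

## 1. Introduction

A salesman has to visit each of the cities $1,\dots,n$ once and return to his starting point. His route, a *tour*, is a cyclic permutation $t$. We identify it with the matrix that has ones in the cells $(i,t(i))$ and zeros elsewhere. The convex hull of the tours is denoted by $K_T$. Two tours are *adjacent* if they span an edge of $K_T$.

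Murty [10, Theorem 2] proposed the following test: $t_1$ and $t_2$ are nonadjacent exactly when a third tour can be made from their cells. His argument was that such a tour $s_1$ always has a complementary tour $s_2$, with
$$s_1+s_2=t_1+t_2. \tag{1}$$
Rao [13] showed that the test is incorrect. A third tour is necessary for nonadjacency but not sufficient, while a relation (1) with two new tours is sufficient but not necessary. Rao also gave an exact condition, and Papadimitriou [12] proved that nonadjacency is NP-complete. Later computational work is based on (1); see [11].

In general (1) has to be replaced by
$$\lambda_1s_1+\dots+\lambda_rs_r=\alpha t_1+\beta t_2, \tag{2}$$
where $r\ge1$, the $s_i$ are distinct tours other than $t_1,t_2$, the $\lambda_i$ are positive integers, and $\alpha,\beta\ge0$. We call (2) a *witness* of *size* $r$ and *weight* $\sum\lambda_i$. Murty's argument would give size and weight two. We ask what the true bounds are.

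Carathéodory's theorem gives size at most $n/2$. A dimension count cannot do much better, since Heller [5] showed that the smallest face containing two tours may have dimension about $n/2$. Billera and Sarangarajan [2] showed that every 0–1 polytope is affinely equivalent to a face of some $K_T$, from which it follows that no constant size is enough. (They also obtained the value $\lfloor n/3\rfloor$ for a different quantity, the largest diameter of the tour polytope of a directed graph.) We know of no earlier determination of the necessary size, even up to a constant factor.

We prove that size $(n+2)/3$ is always enough, and that the constant $1/3$ is best possible (Theorem 2). The upper bound comes from a parity theorem: a relation (1) with two new tours exists whenever $t_1^{-1}t_2$ has sufficiently many nontrivial cycles (Theorem 1). This also leads to the complete list of cycle types for which Murty's test is valid (Corollary 1). Finally, the weight of a witness, and the costs that single out an edge, must be $n^{\Theta(n)}$ in the worst case (Theorem 3).

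## 2. Notation

An *assignment* is a permutation of the cities, identified with its matrix. Permutations are multiplied from right to left. A *pair* means an ordered pair $(t_1,t_2)$ of distinct tours.

The cycles of $t_1^{-1}t_2$ of length at least two are the *blocks* of the pair. We write $B$ for the set of blocks, $k$ for their number, and $m\le n$ for the sum of their lengths. The list of the lengths is the *type*. Since $t_1^{-1}t_2$ is an even permutation, $m-k$ is even.

Regard rows and columns as the vertices of a bipartite graph, and cells as its edges. The cells of $t_1$ and $t_2$ in the rows of one block form a cycle of this graph. It alternates between *first cells*, which belong to $t_1$, and *second cells*, which belong to $t_2$. All other cells of the two tours are common to both.

For $S\subseteq B$, let $a_S$ be the assignment consisting of the second cells of the blocks in $S$, the first cells of the other blocks, and the common cells. These are the only assignments that can be made from the cells of $t_1$ and $t_2$. We have
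$$a_S=t_1+\sum_{b\in S}D_b, \tag{3}$$
where the $D_b$ are nonzero matrices with disjoint supports. The set $S$ is *feasible* if $a_S$ is a tour, and *proper* if $S\ne\emptyset,B$. Third tours correspond to proper feasible sets. By comparison of signs, a feasible set contains an even number of blocks of even length.

A nonempty list of subsets $S_i$ of $B$, with positive integer multiplicities $\lambda_i$, is *balanced* if it covers all blocks equally often:
$$\sum_i\lambda_i\mathbf 1_{S_i}=\beta\,\mathbf 1 .$$
By (3), *a witness is the same thing as a balanced list of proper feasible sets*, once equal sets have been combined.

A pair is nonadjacent if and only if it has a witness. Indeed, a witness clearly rules out an edge. Conversely, if the segment is not an edge, one of its points is a rational convex combination of tours that involves a third tour. All the tours involved are of the form $a_S$. Discarding $\emptyset$ and $B$ and clearing denominators gives a witness.

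To *pad* a pair is to split a city into two, joined by a new common cell. One of them takes the entering cells and the other the leaving cells. This raises $n$ by one and changes neither the type nor the feasible sets.

All constants in $O(\cdot)$ are absolute.

## 3. Mathematical theory

We first show that the lengths of the blocks alone can force a relation (1). Thomason [14] proved that an undirected 4-regular multigraph on at least three vertices has an even number of Hamiltonian decompositions. The directed analogue is false in general, but it holds when the blocks are short.

**THEOREM 1.** *Suppose $3k>m+2$. Then the number of unordered pairs of tours $\{s_1,s_2\}$ satisfying* (1)*, including $\{t_1,t_2\}$, is even and is at least $2^{(3k-m-2)/2}$. In particular, $t_1$ and $t_2$ are nonadjacent and have a witness of size and weight two.*

*Proof.* We use the following theorem of Cohn and Lempel [3]. Let $\sigma$ be a cyclic permutation of a finite set, and let pairwise disjoint transpositions of that set be given. Their *crossing graph* joins two transpositions when their points alternate along $\sigma$. Then the number of cycles of the product of $\sigma$ and the transpositions is one more than the nullity, over $GF(2)$, of the adjacency matrix of this graph.

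Over $GF(2)$, the determinant of an adjacency matrix is the parity of the number of perfect matchings, because all other terms cancel in inverse pairs. So the product is cyclic exactly when the crossing graph has an odd number of perfect matchings. The graph with no vertices has one perfect matching.

Write each block of length $\ell$ as a product of $\ell-1$ transpositions. This gives $t_1^{-1}t_2=\tau_h\cdots\tau_1$ with $h=m-k$. Let $b(e)$ be the block from which $\tau_e$ comes, and put $E_S=\{e:b(e)\in S\}$. Then $a_S$ is obtained from $t_1\tau_h\cdots\tau_1$ by deleting the $\tau_e$ with $e\notin E_S$.

To make the transpositions disjoint, take the points $(i,e)$ with $1\le i\le n$ and $1\le e\le h$, and define
$$\sigma(i,e)=(i,e+1)\quad(e<h),\qquad \sigma(i,h)=(t_1(i),1).$$
This permutation is cyclic. Let $\hat\tau_e$ act as $\tau_e$ on the points with second coordinate $e$, and fix all other points. The permutation $\sigma\prod_{e\in E_S}\hat\tau_e$ advances the second coordinate cyclically, and its $h$th power acts as $a_S$ on the points $(i,1)$. It is therefore cyclic exactly when $S$ is feasible. If $G$ is the crossing graph of $\hat\tau_1,\dots,\hat\tau_h$, it follows that $S$ is feasible exactly when the induced subgraph $G[E_S]$ has an odd number of perfect matchings.

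Take a variable $x_b$ for each block, and consider over $GF(2)$ the polynomial
$$\Phi(x)=\sum_{M}\ \prod_{ef\in M}\bigl(1+x_{b(e)}+x_{b(f)}\bigr), \tag{4}$$
where $M$ runs over the perfect matchings of $G$. At $x=\mathbf 1_S$, the term of $M$ is one exactly when no edge of $M$ joins $E_S$ to its complement. Hence $\Phi(\mathbf 1_S)=1$ if and only if both $S$ and $B\setminus S$ are feasible.

Set one variable equal to zero. The unordered solutions of (1) then correspond to the points of $GF(2)^{k-1}$ at which $\Phi=1$, and the origin is such a point. The degree of $\Phi$ is at most $\delta=(m-k)/2$, and the hypothesis says that $\delta<k-1$.

As in the Chevalley–Warning theorem, each monomial omits a variable and so sums to zero over $GF(2)^{k-1}$. The number of solutions is therefore even. Moreover, a nonzero function of degree at most $\delta$ on $GF(2)^{k-1}$ equals one at $2^{k-1-\delta}$ or more points; this is the minimum distance of the Reed–Muller code [7, Chap. 13]. Since $k-1-\delta=(3k-m-2)/2$, the proof is complete. ∎

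The next result shows that the hypothesis cannot be weakened for any type.

**COROLLARY 1.** *Let a type be given, that is, a list of $k\ge1$ integers, each at least two, with sum $m$ and with $m-k$ even. Let $n\ge m$.*

(i) *There is an adjacent pair of this type on $n$ cities if and only if $3k\le m+2$.*

(ii) *Murty's test is correct for all pairs of this type on $n$ cities if and only if $3k>m+2$, or $k=1$, or $k=2$ and both lengths are even.*

*Proof.* If $3k>m+2$, every pair of the type is nonadjacent and has a third tour, by Theorem 1. If $k=1$, or if $k=2$ and both lengths are even, there is no proper feasible set, so the pair is adjacent. The test is correct in all these cases.

For the rest we use two operations on a block $(i_1\,i_2\cdots i_L)$.

*Lengthening.* Insert new cities $u,v$, in this order, into the first cell leaving $i_1$. Insert them in the opposite order into the second cell leaving $i_1$. The block gains the cities $u,v$, and the feasible sets are unchanged.

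*Cutting.* Let $1\le j\le L$. Insert new cities $u,v,w$, in this order, into the first cell leaving $i_1$. Insert them in the opposite order into the second cell leaving $i_j$. The block is replaced by
$$(i_1\cdots i_j\,v)\quad\text{and}\quad(u\,i_{j+1}\cdots i_L\,w),$$
of lengths $j+1$ and $L-j+2$. If $S$ contains just one of these, then $a_S$ has the subtour $(u\,v)$ or $(v\,w)$. If it contains both or neither, then $a_S$ is the corresponding old assignment with one cell subdivided. So the two new blocks act as one.

Both operations preserve adjacency and the existence of a third tour. By padding, we may take $n=m$.

A tour and its reversal have type $(3)$ when $n=3$ and type $(2,2)$ when $n=4$. Lengthening gives every type with $k=1$ or with two even lengths.

We claim that every other type with $3k\le m+2$ has an adjacent pair with a third tour. For $(3,3)$ and $(3,2,2)$ such pairs are given in §4.2. Lengthening covers two odd lengths, and also one odd length together with two even lengths.

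In the remaining cases, either $k\ge4$, or $k=3$ and all lengths are odd. Some length $\ell$ is at least three, since otherwise $3k\le 2k+2$. Replace $\ell$ and another length $\ell'$ by the single length $\ell+\ell'-3\ge2$. This preserves $3k-m$ and the parity of $m-k$, and gives a type covered by the claim. By induction on $k$ that type has a pair of the required kind. Cutting with $j=\ell-1$ restores the given type. This proves the claim, and with it (i) and (ii). ∎

## 4. Witnesses for nonadjacent tours

The following theorem takes the place of Murty's test.

**THEOREM 2.** (i) *Two distinct tours are nonadjacent if and only if they have a witness of size at most $(m+2)/3$, and hence of size at most $(n+2)/3$.*

(ii) *For every sufficiently large $n$ there are two nonadjacent tours of $n$ cities all of whose witnesses have size at least $n/3-O(\sqrt n)$.*

*Proof.* (i) A witness implies nonadjacency. Suppose the tours are nonadjacent, so that $k\ge2$ and $m\ge4$. If $3k>m+2$, Theorem 1 gives a witness of size $2\le(m+2)/3$.

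Suppose $3k\le m+2$. The vector $\mathbf 1\in\mathbb R^k$ lies in the cone generated by the vectors $\mathbf 1_S$ with $S$ proper and feasible. By Carathéodory's theorem it is a positive combination of linearly independent ones. The coefficients are rational, so there is a witness of size at most $k\le(m+2)/3$.

(ii) By Lemma 5, which is proved below, there is a nonadjacent pair on at most $3pq+C(p+q)$ cities all of whose witnesses have size at least $pq$. Take $p=q=\lfloor\sqrt{n/3}-C\rfloor$ and pad. ∎

The pair in Lemma 5 is made from $p$ wheels, each with about $q$ spokes, at a price of three cities per spoke. A further $O(p+q)$ cities force $p$ numbers of very different magnitudes to occur in every witness. The wheels copy these numbers into $q$ disjoint parts of the witness, and each part then needs $p$ tours.

DEFINITION. Regard each block as a Boolean variable, equal to one when the block lies in $S$. A *clause* is a disjunction of variables and negated variables, on distinct blocks.

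The next lemma adapts the clause gadget of the standard reduction to the directed Hamiltonian cycle problem [6]. Encodings of logical conditions in faces of $K_T$ appear in [2], [8], [12].

**LEMMA 1.** *Let a pair be given.*

(i) *With three new cities one can add a block on which feasibility does not depend.*

(ii) *Let a clause with $c$ literals be satisfied by $\emptyset$ and by $B$. With $2c$ new cities one can obtain a pair with the same blocks, some of them lengthened, whose feasible sets are the old feasible sets that satisfy the clause.*

*Proof.* (i) Pad to get a common cell $(i,j)$. Replace it by the path $i,u,v,j$ in $t_1$, and by the path $i,v,u,j$ in $t_2$.

(ii) Here $c\ge2$. Number the literals modulo $c$, and take new cities $u_j,v_j$. In the block of the $j$th literal, call the cells used when the literal holds *true*, and the others *false*. Choose a true cell $(i_j,i_j')$. Replace it by the true cells
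$$(i_j,u_j),\quad(u_{j-1},v_{j-1}),\quad(v_j,i_j')$$
and the false cells
$$(u_{j-1},u_j),\quad(v_j,v_{j-1}).$$
In the bipartite graph this replaces one edge of the block by an alternating path of five edges. Each new row and each new column lies on exactly one such path. So the blocks correspond to the old ones.

If all the literals fail, the $u_j$ form a subtour. Otherwise, let literal $j$ hold, and let $j'$ be the next literal in cyclic order that holds, where $j<j'\le j+c$. The old cell $(i_j,i_j')$ has become the path
$$i_j,\ u_j,\dots,u_{j'-1},\ v_{j'-1},\dots,v_j,\ i_j'.$$
These paths cover each new city once. Hence the new assignment is a tour exactly when the old one is. In particular, $\emptyset$ and $B$ still give tours. ∎

DEFINITION. Let a pair $P$ and a nonempty set $K\subseteq B$ be given. A *controller* is a Boolean circuit, with gates of at most two inputs, which computes from each input $\omega$ a set $K(\omega)\subseteq K$, different from $\emptyset$ and $K$, and two 0–1 vectors $y(\omega),y'(\omega)$ of the same length. Its *size* counts inputs, gates and outputs.

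A *controlled list* is a balanced list of feasible sets $S_i$, with multiplicities $\lambda_i$ and inputs $\omega_i$, such that
$$S_i\cap K=K(\omega_i)\ \text{ for all } i,\qquad \sum_i\lambda_i\bigl(y(\omega_i)-y'(\omega_i)\bigr)=0 .$$

The two switches in the next proof are in the spirit of the hardness reductions for nonadjacency [9], [12]. What matters here is that the number of new cities does not depend on $|B|$.

**LEMMA 2.** *Suppose that no set occurring in a witness for $P$ contains $K$ or is disjoint from $K$. Given a controller of size $L$, there is a pair $P'$, with $O(L)$ more cities and with block set $B'\supseteq B$, such that:*

(i) *if a controlled list exists, then $P'$ is nonadjacent;*

(ii) *in any witness for $P'$, those intersections $S'\cap B$ that differ from $\emptyset$ and $B$ form a controlled list, with the same multiplicities and suitable inputs.*

*Proof.* By Lemma 1(i), add two blocks $e,f$, a block for each input and each gate, and blocks $y_u,y'_u$ for each coordinate $u$ of the output vectors. Call the new blocks other than $e,f$ *wires*. Impose the following conditions.

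(a) If $f=0$, the blocks of $K$ all have the same value, and $y_u=y_u'$ for all $u$.

(b) If $f=1$ and $e=0$, each gate has its correct value, and the blocks $y_u,y'_u$ and those of $K$ equal the corresponding outputs.

(c) If $f=e=1$, all wires and all blocks of $K$ equal one.

These conditions can be written as $O(L)$ clauses of bounded length, and they hold for $\emptyset$ and $B'$. Lemma 1(ii) gives a pair $P'$ in which $S'$ is feasible exactly when it satisfies (a)–(c) and $S'\cap B$ is feasible for $P$.

(i) Take a controlled list of total multiplicity $N$. Extend each $S_i$ by $f$ and by the wires that equal one on input $\omega_i$. Now $f$ is covered $N$ times, and no block is covered more often. The blocks of $B$ are covered equally often, and so are $y_u$ and $y_u'$ for each $u$.

Raise every coverage to $N$ by adding copies of $B$, of the sets $\{y_u,y'_u\}$, and of the singletons of $e$ and of the other wires. All the sets used are proper and feasible for $P'$, so they form a witness.

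(ii) The intersections with $B$ form a balanced list of sets feasible for $P$. The proper ones among them, if there are any, form a witness for $P$. So, by hypothesis, an intersection that contains $K$ is $B$, and one that misses $K$ is $\emptyset$.

A member with $f=e=1$ would thus be $B'$, which is not proper. A member with $f=0$ meets $B$ in $\emptyset$ or $B$. The remaining members satisfy (b), so their intersections are proper, and they exist because $f$ must be covered. Removing $\emptyset$ and $B$ preserves balance. Finally, $y_u$ and $y'_u$ are covered equally often by the whole witness, and also by the members with $f=0$. This gives the required vector equation. ∎

We next need a small circuit that forces rapidly growing multiplicities. The use of the characters of the cube for this purpose goes back to Håstad [4] and to Alon and Vũ [1].

**LEMMA 3.** *Let $p\ge2$, and let $d$ be the least integer with $2^d\ge32p$. There is a circuit of size $O(p)$ that computes 0–1 vectors $y_\xi,y'_\xi$ from $\xi\in\{0,1\}^d$, with the following properties. The linear relations among the vectors $v_\xi=y_\xi-y'_\xi$ are the multiples of a single relation*
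$$\sum_\xi\mu(\xi)v_\xi=0$$
*with positive integer coefficients. There are indices $\xi_1,\dots,\xi_p$ such that $\mu(\xi_g)>p\,\mu(\xi_{g+1})$ for $1\le g<p$.*

*Proof.* The coordinates are the subsets $u$ of $\{1,\dots,d\}$. For a subset $A$, let $Q_A(u)$ be the parity, zero or one, of $|A\cap u|$. Let $R_A(u)$ be one if $A\cap u\ne\emptyset$, and zero otherwise. Thus $Q_\emptyset=R_\emptyset=0$.

The vectors $1-2Q_A$ are the characters of the cube, so the $Q_A$ with $A\neq\emptyset$ are linearly independent over the reals. Also
$$R_A=2^{1-|A|}\sum_{A'\subseteq A}Q_{A'}, \tag{5}$$
because, when $A$ meets $u$, half of the subsets of $A$ meet $u$ in an odd number of points.

Let $A_1,\dots,A_h$ be the sets with at least $d/2$ elements, in order of nondecreasing size. Then $h\ge2^{d-1}\ge2p$. Put $A_0=A_{h+1}=\emptyset$, and take the vectors
$$v_j=R_{A_j}-Q_{A_{j-1}}\quad(1\le j\le h+1),\qquad v_A=R_\emptyset-Q_A\quad(0<|A|<d/2).$$
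There are $2^d$ of them, and we index them by $\{0,1\}^d$ in any way. By (5), coefficients $\mu_j,\mu_A$ give a relation exactly when
$$\mu_j=2^{|A_j|-1}\mu_{j+1}-\sum_{A_l\supsetneq A_j}2^{|A_j|-|A_l|}\mu_l\quad(1\le j\le h), \tag{6}$$
$$\mu_A=\sum_{A_l\supseteq A}2^{1-|A_l|}\mu_l\quad(0<|A|<d/2). \tag{7}$$
Only indices $l>j$ occur in (6), so a relation is determined by $\mu_{h+1}$. Take $\mu_{h+1}=1$.

Put $\gamma=2^{d/2-2}$. Since $d\ge6$, we have $\gamma\ge2$. We show by downward induction that $\mu_j\ge\gamma\mu_{j+1}>0$. By the induction hypothesis, the sum in (6) is at most $\frac12\sum_{l>j}\mu_l\le\mu_{j+1}$. Hence $\mu_j\ge(2\gamma-1)\mu_{j+1}\ge\gamma\mu_{j+1}$.

The numbers (7) are positive, since $A_h$ is the whole set. Clear denominators. As $\gamma^2\ge2p$, we may take for $\xi_g$ the index of $v_{2g}$.

It remains to describe the circuit. Each vector has the form $R_A-Q_{A'}$, and we take $y_\xi=R_A$ and $y'_\xi=Q_{A'}$. By Lupanov's theorem, every Boolean function of $d$ variables has a circuit of size $O(2^d/d)$ [15, Chap. 4]. So the $2d$ bits that describe $A$ and $A'$ can be computed from $\xi$ with $O(2^d)$ gates. For $u\ne\emptyset$, each of $R_A(u)$ and $Q_{A'}(u)$ is then obtained with one gate from its value at a set with one element fewer. Since $2^d<64p$, the total size is $O(p)$. ∎

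DEFINITION. In a hypergraph with vertex set $V$ and with edges of size at least two, the *rank* of a set $T$ of edges is $\sum_{e\in T}(|e|-1)$. Adding an edge $e$ lowers the number of components by at most $|e|-1$. So a set that connects $V$ has rank at least $|V|-1$. When equality holds we call it a *hypertree*. If the edges of a hypertree are added in any order, each edge $e$ joins $|e|$ different components.

**LEMMA 4.** *Let the edge set of a hypergraph with at least two vertices be the disjoint union of two hypertrees $T_1,T_2$. There is a pair on $\sum_e|e|$ cities, whose blocks correspond to the edges, such that:*

(i) *$S$ is feasible whenever the symmetric difference $T_1\triangle S$ is a hypertree;*

(ii) *$T_1\triangle S$ is a hypertree for every $S$ that occurs in a witness.*

*Proof.* The cities are the incidences $(v,e)$ with $v\in e$. Let $\rho$ be a permutation with one cycle for each vertex, consisting of the incidences at that vertex. Let $\pi_e$ permute the incidences of $e$ cyclically. For a set $T$ of edges put $\rho_T=\rho\prod_{e\in T}\pi_e$.

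The cities at the vertices of one component of $T$ form a set invariant under $\rho_T$. So $\rho_T$ can be a tour only if $T$ connects $V$. On the other hand, multiplying a permutation by a cycle whose points lie in different cycles of that permutation merges those cycles into one. Adding the edges one at a time, we see that $\rho_T$ is a tour whenever $T$ is a hypertree.

Take $t_1=\rho_{T_1}$ and $t_2=\rho_{T_2}$. The blocks are the cycles $\pi_e^{\pm1}$, and $a_S=\rho_{T_1\triangle S}$. This gives (i).

In a witness, each $T_1\triangle S$ has rank at least $|V|-1$. The witness is balanced and $T_1,T_2$ have the same rank, so the weighted average of these ranks is exactly $|V|-1$. This gives (ii). ∎

**LEMMA 5.** *There is a constant $C>0$ such that, for all $p,q\ge2$, there is a nonadjacent pair on at most $3pq+C(p+q)$ cities with the following properties.*

(i) *Every witness has size at least $pq$.*

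(ii) *There are three distinct blocks $X,X',Z$ such that, in every witness, the sets containing $X$ and $Z$ but not $X'$ have total multiplicity $\theta>0$, and the other sets have total multiplicity at least $p^{p-1}\theta$.*

*Proof.* Take a vertex $o$ and vertices $(g,i)$ for $1\le g\le p$ and $0\le i\le q$. Read $(g,q+1)$ as $(g,0)$. Let $T_1$ consist of the edges
$$X_i=\{o,(1,i),\dots,(p,i)\}\quad(1\le i\le q),\qquad w_g=\{(g,0),(g,1)\},$$
and let $T_2$ consist of the edges
$$z_{g,0}=\{o,(g,0)\},\qquad z_{g,i}=\{(g,i),(g,i+1)\}\quad(1\le i\le q).$$
Both are hypertrees. Lemma 4 gives a pair $P$ on $3pq+4p+q$ cities.

Put $K=T_1\cup\{z_{1,1},\dots,z_{p,1}\}$. If a proper set $S$ misses $K$, then $T_1\triangle S\supsetneq T_1$. If it contains $K$, then $T_1\triangle S\subsetneq T_2$. In neither case is $T_1\triangle S$ a hypertree, so the hypothesis of Lemma 2 holds.

*The controller.* Write $U_0=\{w_1,\dots,w_p\}$, and $U_i=\{X_i\}$ for $1\le i\le q$. An input $\omega$ consists of a number $i\in\{0,\dots,q\}$, called its *kind*, an index $\xi$ as in Lemma 3, and a set $G\subseteq\{1,\dots,p\}$. Binary codes of numbers above $q$ are read as zero. The outputs are as follows.

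- If $i=1$, then $K(\omega)=U_1\cup\{z_{g,1}:\xi=\xi_g\}$, and the vectors are $y_\xi,y'_\xi$.
- If $i\ne1$, then $K(\omega)=U_i\cup\{z_{g,1}:g\in G\}$, and both vectors are zero.

Decoding $i$ and $\xi$ takes $O(p+q)$ gates, so the controller has size $O(p+q)$. Let $P'$ be the pair given by Lemma 2. It has the required number of cities.

*Nonadjacency.* Read $z_{g,-1}$ as $z_{g,q}$. For each $i\in\{0,\dots,q\}$ and each $\xi$, take with multiplicity $\mu(\xi)$ the set
$$S_{i,\xi}=U_i\cup\{z_{g,i}:\xi=\xi_g\}\cup\{z_{g,i-1}:\xi\ne\xi_g\}.$$
Removing $U_i$ from $T_1$ separates from $o$ one component for each $g$. This component is $\{(g,i)\}$ if $i\ne1$, and $\{(g,0),(g,1)\}$ if $i=1$. Either of the edges $z_{g,i-1},z_{g,i}$ joins it to the component of $o$. So $T_1\triangle S_{i,\xi}$ is a hypertree, and $S_{i,\xi}$ is feasible.

Let $N=\sum_\xi\mu(\xi)$. Each edge of $T_1$ is covered $N$ times. The edge $z_{g,i}$ is covered $\mu(\xi_g)$ times by the sets with first index $i$, and $N-\mu(\xi_g)$ times by those with first index $i+1$ modulo $q+1$. So the list is balanced. Assign to $S_{i,\xi}$ the input $(i,\xi,\{g:z_{g,1}\in S_{i,\xi}\})$. Since $\sum\mu(\xi)v_\xi=0$, the list is controlled, and $P'$ is nonadjacent.

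*The size of a witness.* Take any witness for $P'$. Lemma 2 gives a controlled list with no more entries than the witness. Its sets are proper, so by Lemma 4(ii) each $T_1\triangle S$ is a hypertree. Suppose the list covers every block $\beta$ times. Then $\beta>0$, and the entries of each kind have total multiplicity $\beta$.

The entries of kind one, grouped according to $\xi$, give a nonzero relation among the $v_\xi$. This relation is a positive multiple of $\mu$. Let $\theta_g$ be the total multiplicity of the entries of kind one that contain $z_{g,1}$, that is, of those with $\xi=\xi_g$. Then
$$\theta_g>p\,\theta_{g+1}\quad(1\le g<p),\qquad\theta_p>0. \tag{8}$$

We claim that, for every $i$ with $1\le i\le q$, the entries of kind $i$ containing $z_{g,i}$ have total multiplicity $\theta_g$. This holds for $i=1$. Suppose it holds for some $i<q$.

The edge $z_{g,i}$ occurs only in entries of kind $i$ or $i+1$. For in any other entry, the hypertree contains $X_i$ and $X_{i+1}$, which already connect its ends. So the entries of kind $i+1$ containing $z_{g,i}$ have total multiplicity $\beta-\theta_g$.

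By rank, an entry of kind $i+1$ contains exactly $p$ edges of $T_2$. Each of the $p$ vertices $(1,i+1),\dots,(p,i+1)$ must lie on one of these edges, and no edge of $T_2$ contains two of these vertices. Thus the entry contains exactly one of $z_{g,i}$ and $z_{g,i+1}$. The entries of kind $i+1$ containing $z_{g,i+1}$ therefore have total multiplicity $\theta_g$. This proves the claim.

Suppose that, for some $i\ge1$, there are fewer than $p$ entries of kind $i$. Each $\theta_g$ is a sum of some of their multiplicities, so one of those multiplicities lies in $[\theta_g/p,\theta_g]$. By (8) these $p$ intervals are disjoint, which is a contradiction. Hence each of the kinds $1,\dots,q$ has at least $p$ entries, and (i) follows.

For (ii), take $X=X_1$, $X'=X_2$ and $Z=z_{p,1}$. The sets in question give exactly the entries of kind one with $\xi=\xi_p$, so $\theta=\theta_p$. The entries of kind one with $\xi=\xi_1$ come from other sets, and have total multiplicity $\theta_1\ge p^{p-1}\theta_p$. ∎

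The same pairs show how large the numbers in a certificate must be. Say that a cost matrix *exposes* a pair if $t_1$ and $t_2$ are precisely its tours of minimal cost. If Murty's test were correct, every adjacent pair would be exposed by the matrix with zeros on the cells of the two tours and ones elsewhere.

**THEOREM 3.** (i) *Every nonadjacent pair has a witness of size at most $(n+2)/3$ and weight at most $n^{n/6+2}$. Every adjacent pair is exposed by an integer matrix with entries of absolute value at most $n^{n/6+2}$.*

(ii) *There is a constant $\varepsilon>0$ such that, for all sufficiently large $n$, some nonadjacent pair on $n$ cities has no witness of weight below $n^{\varepsilon n}$, and some adjacent pair on $n$ cities is exposed by no integer matrix whose entries are all below $n^{\varepsilon n}$ in absolute value.*

*Proof.* (i) By Theorem 1 we may assume $k\le(n+2)/3$, and then $k^{k/2+1}+1\le n^{n/6+2}$. By Hadamard's inequality, a 0–1 determinant of order at most $k$ has absolute value at most $k^{k/2}$. Cramer's rule, applied to the independent vectors in the proof of Theorem 2(i), gives a witness of size at most $k$ with all $\lambda_i\le k^{k/2}$.

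If the pair is adjacent, it has no witness. By Farkas' lemma, this is equivalent to the solvability of
$$\sum_{b\in B}c_b=0,\qquad\sum_{b\in S}c_b\ge1\quad\text{for all proper feasible }S. \tag{9}$$
A minimal face of the solution set is an affine space defined by equations whose coefficients and right sides are zero or one. Take a basic solution of these equations and multiply it by the absolute value of the basis determinant. This gives an integer solution of (9) with all $|c_b|\le k^{k/2}$.

Put the cost $c_b$ on one second cell of each block $b$, zero on the other cells of $t_1$ and $t_2$, and $\lfloor k^{k/2+1}\rfloor+1$ on all remaining cells. Then $t_1$ and $t_2$ cost zero, and every other tour has positive cost.

(ii) Apply Lemma 5 with $q=2$ and with the largest $p$ such that $6p+C(p+2)+6\le n$. Then $p=\Omega(n)$. After padding, we have a nonadjacent pair on $n$ cities whose witnesses all have weight at least $p^{p-1}$.

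For the second assertion, start again from the pair of Lemma 5. Impose the clause $\neg X\vee\neg Z\vee X'$ by Lemma 1, and pad to $n$ cities. Every old witness uses a set that is no longer feasible, so the new pair is adjacent.

Suppose it is exposed by an integer matrix with entries of absolute value at most $M$. Let $\varphi(S)$ be the cost of the new assignment $a_S$ minus the cost of $t_1$. By (3), $\varphi$ is additive. Also $\varphi(B)=0$, $|\varphi(S)|\le2nM$ for all $S$, and $\varphi(S)\ge1$ for the proper sets that remain feasible. Summing over the balanced list of an old witness gives
$$0=\sum_i\lambda_i\varphi(S_i)\ge p^{p-1}\theta-2nM\theta .$$
Hence $M\ge p^{p-1}/(2n)$. Both lower bounds are $n^{\Omega(n)}$. ∎

We have not determined the best constant in the exponent, nor whether the term $O(\sqrt n)$ in Theorem 2 can be reduced.

### 4.1. An algorithm for testing a pair of tours

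The results above give a correct test which also returns a certificate.

*Step 1.* Find the blocks, and compute $k$ and $m$. If $3k>m+2$, the tours are nonadjacent; go to Step 2 if a witness is wanted. Otherwise go to Step 3.

*Step 2.* Choose any $\delta+1$ blocks, where $\delta=(m-k)/2<n/3$. Search their nonempty subsets for a set $S$ such that $S$ and $B\setminus S$ are both feasible. One exists, because the parity argument applies to (4) with all other variables set to zero. It is proper, because $\delta+1<k$.

*Step 3.* List the feasible sets, of which there are at most $2^{(n+2)/3}$. Solve (9) by the ellipsoid method, scanning the list for violated constraints. A solution gives a cost matrix that exposes the pair. A certificate that there is no solution gives a witness.

Step 1 takes $O(n)$ operations, and the whole procedure takes $2^{n/3}n^{O(1)}$. By [12], no polynomial test exists unless P = NP.

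### 4.2. Numerical examples

Table 1 lists four pairs in cycle notation. In each of them $t_1=(1\,2\cdots n)$.

TABLE 1

| $n$ | $t_2$ | Cities of the blocks $b_1,b_2,\dots$ | Proper feasible sets | Conclusion |
|---|---|---|---|---|
| 6 | (1 4 3 6 5 2) | 135, 246 | $\{b_1\}$ | adjacent |
| 7 | (1 7 5 3 2 6 4) | 136, 25, 47 | $\{b_2,b_3\}$ | adjacent |
| 8 | (1 6 3 8 5 2 7 4) | 15, 26, 37, 48 | all sets of two blocks | least witness has size 2 |
| 9 | (1 5 9 4 8 3 7 2 6) | 147, 258, 369 | $\{b_1\},\{b_2\},\{b_3\}$ | least witness has size 3 |

For $n=6$, the set $\{b_1\}$ gives the tour (1 4 5 2 3 6), while $\{b_2\}$ produces the subtour (1 2). For $n=7$, the set $\{b_2,b_3\}$ gives the tour (1 2 6 7 5 3 4), the set $\{b_1\}$ produces the subtour (2 3), and the other proper sets have the wrong sign. A single proper set is never balanced, so both pairs are adjacent although each has a third tour. These are the pairs used in Corollary 1.

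For $n=8$ we have $3k=12>m+2=10$, and (1) has four unordered solutions, in agreement with Theorem 1. One of them consists of (1 6 3 4 5 2 7 8) and (1 2 3 8 5 6 7 4).

For $n=9$ the only third tours are
$$s_1=(1\,5\,6\,7\,2\,3\,4\,8\,9),\quad s_2=(1\,2\,6\,7\,8\,3\,4\,5\,9),\quad s_3=(1\,2\,3\,7\,8\,9\,4\,5\,6).$$
They satisfy $s_1+s_2+s_3=2t_1+t_2$, and every witness uses all three. The bound $\lfloor(n+2)/3\rfloor$ of Theorem 2 is attained here.
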